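\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Db}{\Delta_{\mathrm{blind}}}
\newcommand{\Df}{\Delta_{\mathrm{fix}}}
\allowdisplaybreaks

\begin{document}
\title{AoI in GI/G/1/1 Queues with State-Dependent Preemption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a bufferless single-source status update system with renewal arrivals and general service times. An arrival preempts the packet in service with a probability that may depend on both the age of information (AoI) and the elapsed service time. We obtain exact moment generating functions (MGFs) of the AoI and peak AoI in terms of an explicit series, which reduces to a closed form when the policy ignores the AoI. The formulas hold, in particular, whenever the mean service time is finite and a service can end before the next arrival. For interarrival times of finite variance, we then compare simple policies with the best causal policy in average AoI, uniformly over service distributions. Ignoring the AoI costs a factor of at most $2$, and at most $4/3$ for Poisson arrivals. The best fixed preemption probability costs a worst-case factor of exactly $e$ for Poisson arrivals. Over renewal arrivals with normalized second moment at most $\hat\kappa$, this factor grows as $(1+o(1))\ln\hat\kappa/\ln\ln\hat\kappa$.
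\end{abstract}

\section{Introduction}
A remote monitor or controller is only as good as its most recent measurement. The age of information (AoI) \cite{KYG} and the peak AoI (PAoI) \cite{CCE} quantify how stale that measurement is. In a system without a buffer, both are governed by one recurring decision: whether a new packet should replace the one in service.

Moltafet, Sadjadpour, Rezki, Codreanu, and Yates \cite[Theorem~1]{src} found the moment generating functions (MGFs) of the AoI and PAoI when arrivals are Poisson and this decision is made with a fixed probability. We remove both restrictions and bound what is lost by keeping the decision simple.

\subsection{Contributions}
Theorem~\ref{T1} gives the MGFs for renewal arrivals when the preemption probability is an arbitrary function of the AoI and the elapsed service time. Its two regularity conditions hold automatically for Poisson arrivals and finite mean service time.

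The other two theorems concern the average AoI and assume interarrival times of finite variance. Theorem~\ref{T2} shows that policies that ignore the AoI come within a factor $2$ of the best causal policy, and within $4/3$ for Poisson arrivals. Theorem~\ref{T3} determines the worst-case loss of the policy of \cite{src} with its probability optimally tuned. The loss is exactly $e$ for Poisson arrivals. For renewal arrivals it is unbounded, and we find its growth in the normalized second moment of the interarrival time, including the leading constant.

\subsection{Related work}
For renewal arrivals, AoI distributions under the always-preempt and never-preempt policies were studied in \cite{IMTT,KKZ}. A fixed preemption probability was treated for phase-type interarrival and service times in \cite{ADA}, and for several Poisson sources in \cite{multi}.

The closest extensions of \cite{src} are \cite{squeeze} and its multi-source version \cite{elapsed}. They compute the average AoI and PAoI for Poisson arrivals when the preemption probability depends on the elapsed service time. Dependence on the AoI is left open in \cite{squeeze}. Theorem~\ref{T1} covers that case and gives the full distributions. We treat only one source.

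Threshold structures for preemption were studied in \cite{WFY,LUA}. For Poisson arrivals, Li, \.Ince, and Uysal \cite{LIU} derive optimality equations over all causal policies and prove that an elapsed-time threshold is optimal for exponential service. For general service, they observe numerically that the optimal rule depends on the AoI but that this dependence gains little in average cost. Theorem~\ref{T2} bounds the gain over elapsed-time policies for every service distribution, in the absence of action costs.

Our proofs use several known ideas. The relation between the AoI, PAoI, and system time is from \cite{IMTT}. The recursion for the AoI at service starts appears, for the always-preempt policy, in \cite{TM}. The ratio of expected effort to success probability is the basic quantity of restart theory \cite{LSZ,PR}, where deterministic restart is known to dominate random restart. We also use Doeblin's minorization and the usual verification argument for average-cost control.

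\section{System Model and Main Results}
A source sends time-stamped packets to a sink through one server with no waiting room. Interarrival times are iid copies of $X>0$, with law $F_X$ and mean $1/\lambda<\infty$. Service times are iid copies of $U\in(0,\infty)$, independent of the arrivals, and $M_U(s)=\E[e^{sU}]$. No densities are assumed. The first packet arrives at time $0$. A completion is processed before a simultaneous arrival.

A packet that finds the server idle is admitted. A packet that finds it busy is either discarded or admitted, and in the latter case the packet in service is lost. A \emph{causal} policy makes this choice using past arrivals, completions, decisions, and independent randomization. It does not know service times in advance.

\smallskip
\noindent\textbf{State-Dependent Preemptive Policy:}
Suppose the packet in service was admitted when the AoI was $a$ and has been served for time $x$, so that the current AoI is $a+x$. An arrival preempts it with probability $\theta(a,x)$, where $\theta$ is a Borel function. The policy is \emph{AoI-blind} if $\theta(a,x)=\theta(x)$. A constant $\theta$ gives the \emph{fixed-probability} policy of \cite{src}.

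\subsection{AoI and PAoI Definition}
Let the $i$th delivered packet be generated at $t_i$ and delivered at $t_i'$, with $t_0=t_0'=0$. The AoI is $\delta(t)=t-t_i$ for $t\in[t_i',t_{i+1}')$. The system time is $T_i=t_i'-t_i$, and the PAoI is $A_i=t_i'-t_{i-1}$. We write $M_\delta$ and $M_A$ for the MGFs of the almost sure limits of the empirical distributions of $\delta(t)$ and $A_i$. An MGF may take the value $+\infty$.

The average AoI of a causal policy is
\[
\Delta=\liminf_{t\to\infty}\frac{\E[I(t)]}{t},\qquad I(t)=\int_0^t\delta(v)\,dv .
\]
Its infima over causal, AoI-blind, and fixed-probability policies are denoted by $\Delta^*\le\Db\le\Df$.

\subsection{Main Results}
Let $\nu_{a,0}$ be the unit mass at $0$, and set
\begin{equation}\label{nu}
\nu_{a,n+1}(dx)=(1-\theta(a,x))\,(\nu_{a,n}*F_X)(dx),\qquad \nu_a=\sum_{n\ge0}\nu_{a,n}.
\end{equation}
With $X$ and $U$ independent, define
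\begin{align}
d(a,s)&=\int\E[e^{sU};\,x<U\le x+X]\,\nu_a(dx),\label{d}\\
Q_a(\cdot)&=\int\Pr(x<U\le x+X,\ x+X\in\cdot\,)\,\nu_a(dx),\\
P_a(\cdot)&=\int\E[\theta(a,x+X);\,U>x+X,\ x+X\in\cdot\,]\,\nu_a(dx),\label{P}
\end{align}
and let $K(a,\cdot)=Q_a(\cdot)+P_a(\cdot-a)$. The measures $Q_a$ and $P_a$ describe the time to the next admission on the events of delivery and preemption, respectively. For AoI-blind policies we drop the argument $a$. For a measure $Q$ we write $\hat Q(s)=\int e^{sx}Q(dx)$.

\begin{theorem}\label{T1}
Consider a state-dependent policy, and assume one of the following:
\begin{itemize}
\item[(a)] $\Pr(U\le X)>0$, in which case let $\varphi(\cdot)=\Pr(U\le X,\ X\in\cdot\,)$;
\item[(b)] the policy is AoI-blind and $d(0)>0$, in which case let $\varphi=Q$.
\end{itemize}
Let $\omega$ be the mass of $\varphi$, and let $K_0(a,\cdot)=K(a,\cdot)-\varphi$. Then
\begin{equation}\label{pi}
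\pi=\sum_{n\ge0}\varphi K_0^n
\end{equation}
is a probability measure, and its first $n$ terms carry mass $1-(1-\omega)^n$. Assume also that $\bar C=\int a\,d(a,0)\,\pi(da)$ is finite, as is the case if $\E[U]<\infty$. Then the limiting distributions exist and, for every real $s\neq0$,
\begin{equation}\label{main}
M_\delta(s)=\frac{\int(e^{sa}-1)\,d(a,s)\,\pi(da)}{s\,\bar C},\qquad
M_A(s)=\frac{\int e^{sa}\,d(a,s)\,\pi(da)}{\int d(a,0)\,\pi(da)}.
\end{equation}
\end{theorem}

\begin{corollary}\label{C1}
For an AoI-blind policy, let $C$ be the time from the admission of a packet with service time $U$ to the next admission. Suppose $p=d(0)>0$ and $\E[C]<\infty$. For $s\ne0$ with $\hat P(s)<1$,
\begin{equation}\label{blindmgf}
M_\delta(s)=\frac{\hat P(s)+\hat Q(s)-1}{s\,\E[C]}\cdot\frac{d(s)}{1-\hat P(s)},\qquad
M_A(s)=\frac{d(s)\,\hat Q(s)}{p\,(1-\hat P(s))}.
\end{equation}
The average AoI is
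\begin{equation}\label{mean}
\Delta=\frac{\E[C^2]}{2\E[C]}+\frac{\E[U\wedge C]}{p}.
\end{equation}
\end{corollary}

\begin{remark}
For Poisson arrivals, condition (a) always holds, and
\[
d(a,s)=\E\Big[\exp\Big(sU-\lambda\int_0^U\theta(a,x)\,dx\Big)\Big].
\]
If $\theta$ is also constant, then $d(s)=M_U(s-\theta\lambda)$, $\hat Q(s)=\lambda d(s)/(\lambda-s)$, and $\hat P(s)=\theta\lambda(1-d(s))/(\theta\lambda-s)$. The ratio $\hat Q/(1-\hat P)$ is then the function $M_Y$ of \cite{src}, and \eqref{blindmgf} becomes \cite[Theorem~1]{src}.
\end{remark}

For the next two theorems, let $\kappa=\lambda^2\E[X^2]$. Neither theorem needs a moment condition on $U$.

\begin{theorem}\label{T2}
If $\kappa<\infty$, then $\Db\le2\Delta^*$. For Poisson arrivals, $\Db\le\frac43\Delta^*$.
\end{theorem}

\begin{theorem}\label{T3}
(i) For Poisson arrivals of any rate, the supremum of $\Df/\Delta^*$ over service distributions equals $e$. Any $\theta\in(0,1]$ that maximizes $\theta M_U(-\theta\lambda)$ has average AoI at most $e\Delta^*$.

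(ii) Let $R(\hat\kappa)$ be the supremum of $\Df/\Delta^*$ over all service distributions and all interarrival distributions with $\kappa\le\hat\kappa$. Then
\[
R(\hat\kappa)=(1+o(1))\,\frac{\ln\hat\kappa}{\ln\ln\hat\kappa}\qquad\text{as }\hat\kappa\to\infty.
\]
\end{theorem}

\begin{remark}
The constants in Theorem~\ref{T3} are sharp. We do not claim this for Theorem~\ref{T2}. Section~\ref{num} gives an example with $\Db>\Delta^*$.
\end{remark}

\section{Derivation of the MGF of the (Peak) AoI}\label{mgf}
The derivation in \cite{src} relies on the independence of a system time and the following interdeparture time. This can fail for renewal arrivals and for AoI-dependent policies. We therefore divide time at admissions, and call the interval between consecutive admissions a \emph{cycle}.

Consider a cycle that starts with AoI $a$. Measured from its start, let $S_n=X_1+\dots+X_n$ be the arrival times, with $S_0=0$, and let $N_x=\min\{n\ge1:S_n\ge x\}$. Let $\tau\in\{1,2,\dots,\infty\}$ index the first arrival that would preempt the packet if it were still in service. The pair $(\tau,(S_n))$ is independent of $U$. The cycle ends at arrival $\sigma=\tau\wedge N_U$ and has length $C=S_\sigma$. The packet is delivered on the event $D=\{U\le S_\tau\}$, whose complement we denote by $\bar D$.

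At time $x$ into the cycle, the AoI is $a+x$ before delivery and $x$ after it. Hence the AoI $a^+$ at the next admission and the area under the AoI during the cycle are
\begin{equation}\label{rec}
a^+=C+a\one_{\bar D},\qquad \text{area}=\tfrac12C^2+a\,(U\wedge C).
\end{equation}

\begin{lemma}\label{L1}
We have $\E[e^{sU};D]=d(a,s)$. The values $a_n$ of the AoI at successive admissions form a Markov chain with kernel $K$. Under (a) or (b), this chain is uniformly ergodic with invariant law $\pi$.
\end{lemma}
\begin{proof}
By induction, $\nu_{a,n}(dx)=\Pr(\tau>n,\,S_n\in dx)$. The event $\sigma=n+1$ requires $\tau>n$ and $x=S_n<U$. It then occurs in one of two ways. Either $U\le x+X_{n+1}$ and the packet is delivered, or $U>x+X_{n+1}$ and arrival $n+1$ preempts it. Summing over $n$ identifies \eqref{d}--\eqref{P} as $\E[e^{sU};D]$, $\Pr(C\in\cdot\,,D)$, and $\Pr(C\in\cdot\,,\bar D)$. The arrival process renews at each admission, so \eqref{rec} gives the Markov property and the kernel.

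If $U\le X_1$, the packet is delivered and $C=X_1$ under every policy. Thus $Q_a\ge\varphi$ in case (a), and this is trivial in case (b). It follows that $K_0$ is a nonnegative kernel of mass $1-\omega$. For every initial law $\xi$, induction gives
\[
\xi K^n=\sum_{j<n}\varphi K_0^j+\xi K_0^n .
\]
The last term has mass $(1-\omega)^n$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Given $a_n$, the triple $(U_n,C_n,D_n)$ of cycle $n$ is independent of the past. By Lemma~\ref{L1}, the strong law therefore applies to every nonnegative function of $(a_n,U_n,C_n,D_n)$. In particular, the fraction of cycles with a delivery tends to $\bar p=\int d(a,0)\pi(da)\ge\omega$.

A delivery in cycle $n$ advances the time stamp at the sink by $a_n$. So whenever $D_n$ occurs,
\[
\sum_{k\le n}a_k\one_{D_k}=\sum_{k<n}C_k .
\]
Dividing by $n$ shows that $\bar C$ is the stationary mean cycle length. By Wald's identity it is at most $\E[N_U]/\lambda$, which is finite if $\E[U]<\infty$. Each delivery lies within its own cycle, so $t_i'/i\to\bar C/\bar p$.

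Fix $s<0$. Between deliveries $j-1$ and $j$, the AoI rises at unit rate from $T_{j-1}$ to $A_j$. Hence
\[
\int_0^{t_i'}e^{s\delta(t)}dt=\frac1s\sum_{j\le i}\big(e^{sA_j}-e^{sT_j}\big)+O(1).
\]
A packet delivered in cycle $n$ has system time $U_n$ and peak age $a_n+U_n$. The strong law now gives both limits in \eqref{main}. The first extends from the times $t_i'$ to all $t$ because $t_{i+1}'/t_i'\to1$.

For every $s\neq0$, the right-hand sides of \eqref{main} are the MGFs of the following variables in a stationary cycle. The second is that of $a+U$ given $D$. The first is that of $U+Va$ under the law reweighted by $a\one_D/\bar C$, where $V$ is an independent uniform variable on $[0,1]$. The continuity theorem for Laplace transforms identifies these as the limiting distributions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
In case (b), \eqref{pi} reads $\pi=\sum_nQ*P^{*n}$. Thus $\hat\pi=\hat Q/(1-\hat P)$, and $\bar C=\E[C]$. This gives \eqref{blindmgf}. The two factors of $M_\delta$ are MGFs, and their means are the two terms of \eqref{mean}. By Fatou's lemma, $\Delta$ is at least their sum.

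Conversely, let $n(t)$ count the cycles that start in $[0,t]$. Summed over these cycles, $\sum a_n\one_{D_n}\le\sum C_n$. Taking expectations gives $p\,\E[\sum a_n]\le\E[C]\,\E[n(t)]$. By \eqref{rec},
\[
\E[I(t)]\le\E[n(t)]\Big(\tfrac12\E[C^2]+\E[U\wedge C]\,\E[C]/p\Big).
\]
The elementary renewal theorem completes the proof.
\end{proof}

\section{Derivation of the Bounds for AoI-Blind Policies}
From now on, $\kappa<\infty$ and time is scaled so that $\lambda=1$. A \emph{rule} is a bounded, possibly randomized, stopping time $\tau\ge1$ of $(X_n)$, with $(\tau,(X_n))$ independent of $U$. It defines $\sigma$, $C$, and $D$ as in Section~\ref{mgf}. With $\nu(dx)=\sum_{n\ge0}\Pr(\tau>n,S_n\in dx)$, put
\begin{align*}
c&=\E[C]=\int\Pr(U>x)\,\nu(dx), & p&=\Pr(D)=\int\Pr(x<U\le x+X)\,\nu(dx),\\
q&=\E\Big[\sum_{n<\sigma}S_n\Big]=\int x\Pr(U>x)\,\nu(dx), & b&=\E[U\wedge C]=\int\E[X\wedge(U-x)^+]\,\nu(dx).
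\end{align*}
We use the same notation for AoI-blind policies. Summing $S_{n+1}^2-S_n^2$ over $n<\sigma$ gives $\E[C^2]=2q+\kappa c$. Hence \eqref{mean} becomes
\begin{equation}\label{mean2}
\Delta=\frac\kappa2+\frac qc+\frac bp .
\end{equation}

Every rule is matched by an AoI-blind policy with the same $\nu$. Indeed, $\nu\le\nu*F_X$ on $(0,\infty)$, so we may take $1-\theta(x)$ to be the corresponding Radon--Nikodym derivative. Iterating the resulting equation for $\nu$ yields the series \eqref{nu}. The remainder after $n$ steps is at most $\nu*F_X^{*n}$, which tends to zero on bounded sets.

Taking infima over rules with $p>0$, define
\[
m=\inf\frac bp,\qquad y^*=\inf\frac cp,\qquad \Gamma=\inf\Big(\frac qc+\frac bp\Big)-m,\qquad L=\frac\kappa2+m .
\]
These quantities are finite, $y^*\ge1$, $\Gamma\ge0$, and $\Db\le L+\Gamma$. We will show that $\Gamma$ is not large and that every causal policy pays a definite fraction of it.

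\begin{lemma}\label{L2}
Suppose that $y>0$ and $\varepsilon,\eta\ge0$ satisfy, for every rule,
\begin{align}
q+\varepsilon\,\E[C\wedge y]&\ge\eta c,\label{c1}\\
q+y(b-mp)&\ge\eta c+y\varepsilon p.\label{c2}
\end{align}
Then $\Delta^*\ge L+\eta$. In particular, $\varepsilon=\eta=0$ gives $\Delta^*\ge L$.
\end{lemma}
\begin{proof}
Let $h(a)=ma+\varepsilon(a\wedge y)$. For a fixed rule, define
\begin{align*}
\Phi(a)&=\E\big[\tfrac12C^2+a(U\wedge C)+h(a^+)\big]-h(a)-(L+\eta)c\\
&=q-\eta c+a(b-mp)+\varepsilon\big(\E[a^+\wedge y]-a\wedge y\big).
\end{align*}
For $a\ge y$ we have $\E[a^+\wedge y]\ge(1-p)y$. Since $b\ge mp$, \eqref{c2} gives $\Phi(a)\ge0$. Also, $\Phi(0)\ge0$ by \eqref{c1}, and $\Phi$ is concave on $[0,y]$. Thus $\Phi\ge0$ everywhere.

Take a causal policy, and measure $S_n$ from time $0$. Force the policy to admit the arrival at $S_n$, which does not change the AoI on $[0,S_n]$. While a packet is in service, the only new observations are arrivals and randomization. Hence, conditionally on the past, the policy uses a rule in each of the at most $n$ cycles before $S_n$. Summing $\Phi\ge0$ over these cycles gives
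\[
\E[I(S_n)]+\E[h(\delta(S_n))]\ge(L+\eta)n .
\]
The AoI starts at zero and rises at rate at most one, so $\delta(t)^2\le2I(t)$. Since $h(a)\le(m+\varepsilon)a$, Jensen's inequality gives $\E[I(S_n)]\ge(L+\eta)n-O(\sqrt n)$.

Now fix $\zeta\in(0,1)$ and take $n=\lfloor(1-\zeta)t\rfloor$. Then
\[
I(S_n)\le I(t)+S_n^2\one_{\{S_n>t\}}\le I(t)+\zeta^{-2}(S_n-n)^2\one_{\{S_n>t\}} .
\]
The last term has mean $o(t)$, because $(S_n-n)^2/n$ is uniformly integrable and $\Pr(S_n>t)\to0$. Let $t\to\infty$ and then $\zeta\to0$.
\end{proof}

\begin{lemma}\label{L3}
We have $\Gamma\le2y^*$. For Poisson arrivals, $y^*=1+m$ and $\Gamma\le m$.
\end{lemma}
\begin{proof}
Fix $y>y^*$ and a rule with $c<yp$. For $t\ge0$, truncate the rule by also stopping as soon as $S_n>t$. This restricts $\nu$ to $[0,t]$. The resulting values $c_t$ and $p_t$ are right-continuous and tend to $c$ and $p$. So there is a smallest $t_0$ with $c_{t_0}\le yp_{t_0}$.

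Replace the rule by its truncation at $t_0$. Then $c\le yp$, and $c-c_t\le y(p-p_t)$ for all $t\ge0$. Integrating over $t$,
\[
q\le y\int x\Pr(x<U\le x+X)\,\nu(dx)\le y\,\E[U;D]\le yb .
\]
Consequently $\Gamma+m\le q/c+b/p\le2yb/c\le2y$.

For Poisson arrivals, the idle time after a delivery has mean one, so $c=b+p$ for every rule. Thus $y^*=1+m$, and $2yb/c=2y(1-p/c)\le2(y-1)$. In both cases, let $y\downarrow y^*$.
\end{proof}

\begin{proposition}\label{P1}
With $z=\E[X\wedge y^*]\in(0,1]$, we have $\Delta^*\ge L+\Gamma z/(1+z)$.
\end{proposition}
\begin{proof}
We may assume $\Gamma>0$. Set $\varepsilon=\Gamma/(1+z)$ and $\eta=z\varepsilon$, so that $\varepsilon+\eta=\Gamma$. To each rule assign the point
\[
(\alpha,\beta)=\big(q-\eta c,\ b-(m+\varepsilon)p\big).
\]
These points form a convex set, since rules can be mixed. If $p>0$, the definition of $\Gamma$ gives $\alpha+(c/p)\beta\ge0$. If $p=0$, then $\beta=b>0$. The set therefore misses the open negative quadrant.

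By separation, some nontrivial nonnegative combination of $\alpha$ and $\beta$ is nonnegative for all rules. The weight on $\alpha$ is positive, because some rule has $\beta<0$ by the definition of $m$. Thus there is $y_0\ge0$ with $\alpha+y_0\beta\ge0$ for all rules.

Put $y=\max\{y_0,y^*\}$. If $p>0$, then $y$ lies between $y_0$ and $c/p$, so $\alpha+y\beta\ge0$. If $p=0$, the same follows from $\beta>0$. This proves \eqref{c2}.

For \eqref{c1}, write
\[
q+\varepsilon\E[C\wedge y]-\eta c=\int\Big(x+\varepsilon\,\E[X\wedge(y-x)^+]-\eta\Big)\Pr(U>x)\,\nu(dx).
\]
The expression in parentheses is concave on $[0,y]$. At $x=0$ it is at least $\varepsilon z-\eta=0$. For $x\ge y$ it is nonnegative, since $\eta\le\Gamma/2\le y^*$ by Lemma~\ref{L3}. Hence \eqref{c1} holds, and Lemma~\ref{L2} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
From $(X-y^*)^+\le X^2/(4y^*)$ we get $1-z\le\kappa/(4y^*)$. By Proposition~\ref{P1} and Lemma~\ref{L3},
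\[
2\Delta^*-\Db\ge L-\Gamma\,\frac{1-z}{1+z}\ge L-\frac\kappa2\ge0 .
\]
For Poisson arrivals, $L=1+m$, $\Gamma\le m$, and $1-z=e^{-1-m}$. Therefore
\[
4\Delta^*-3\Db\ge L-\Gamma-2\Gamma\,\frac{1-z}{1+z}\ge1-2me^{-1-m}>0.\qedhere
\]
\end{proof}

\section{Derivation of the Bounds for a Fixed Preemption Probability}
For constant $\theta\in(0,1]$, the index $\tau$ is a geometric variable $G\ge1$ with mean $1/\theta$, independent of the arrivals. Define
\[
g_\theta(x)=\Pr(S_G\ge x)=\E[(1-\theta)^{N_x-1}],\qquad \frac1B=\sup_{0<\theta\le1}\theta\,\E[g_\theta(U)] .
\]
The delivery probability is $p=\E[g_\theta(U)]$, and $1\le B<\infty$.

\begin{lemma}\label{L4}
A constant $\theta>0$ has $\Delta\le\kappa/2+1/(\theta p)$. For Poisson arrivals, it has $\Delta\le1/(\theta M_U(-\theta))$.
\end{lemma}
\begin{proof}
Given $\sigma\ge n$, the variables $X_n$ and $G-n$ are independent, with means $1$ and $(1-\theta)/\theta$. Hence
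\[
q=\E\Big[\sum_{n=1}^{\sigma}X_n(\sigma-n)\Big]\le c\,\frac{1-\theta}{\theta},\qquad
b\le c=\E[G\wedge N_U]=\frac1\theta-p\,\frac{1-\theta}\theta .
\]
Substitute these into \eqref{mean2}. For Poisson arrivals, also use $b=c-p$, $\kappa=2$, and $p=M_U(-\theta)$.
\end{proof}

Since $\Delta^*\ge\kappa/2+m$, the upper bounds in Theorem~\ref{T3} reduce to comparing $B$ with $m$ and $\kappa$.

\subsection{Upper Bound for Poisson Arrivals}
\begin{proposition}\label{P2}
For Poisson arrivals, $B\le1+em$.
\end{proposition}
\begin{proof}
Let $\beta=B-1$ and $W=\beta\,\E[(1-U)^+]$. Define the nonincreasing function $\psi$ by $\psi(t)=1-t$ for $t<1$ and $\psi(t)=-1$ for $t\ge1$. We claim that
\begin{equation}\label{chi}
\beta\Pr(U\le t)-e\,\E[U\wedge t]\le W\psi(t),\qquad t>0 .
\end{equation}
It suffices to find a function $f$ with $\E[f(U)]\le0$ and
\begin{equation}\label{pt}
\beta\one_{\{u\le t\}}-e(u\wedge t)-\beta\psi(t)(1-u)^+\le f(u),\qquad u>0 .
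\end{equation}
Recall that $M_U(-\theta)\le1/(\theta B)$ for $0<\theta\le1$.

\emph{Case $t<1$.} Take $f(u)=et(Be^{-u}-1)$, so that $\E[f(U)]\le0$. For $u>t$, \eqref{pt} follows from $f\ge-et$. For $u\le t$,
\[
f(u)=\beta te^{1-u}+et(e^{-u}-1)\ge\beta t(2-u)-eu\ge\beta-eu-\beta(1-t)(1-u).
\]

\emph{Case $t\ge1$.} Let $v=\min\{t,\max\{1,\beta/e\}\}$ and $f(u)=\beta e^{1-u/v}+ev(e^{-u}-1)$. Then $\E[f(U)]\le ev(\beta/B+1/B-1)=0$. For $u>t$, \eqref{pt} follows from $f\ge-ev\ge-et$. For $u\le t$,
\[
f(u)-(\beta-eu)\ge(\beta-ev)(1-u/v)+ev\,e^{-u}.
\]
If $\beta>ev$, then $v=t\ge\max\{u,1\}$. If $\beta<ev$, then $v=1$. In every case the first term is at least $(\beta-ev)(1-u)^+$. The second is at least $ev(1-u)^+$. Their sum is at least $\beta(1-u)^+$, which proves \eqref{pt}.

For any rule, put $t=S_\tau$ in \eqref{chi} and take expectations. Since $S_\tau\ge X_1$,
\[
\beta p-eb\le W\,\E[\psi(X_1)]=W\Big(\int_0^1(1-t)e^{-t}dt-e^{-1}\Big)=0 .
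\]
Thus $\beta\le em$.
\end{proof}

\subsection{Upper Bound for Renewal Arrivals}
Let $H(x)=\E[N_x]$. Lorden's inequality \cite{Lorden} states that the mean overshoot of a renewal process over any level is at most $\E[X^2]/\E[X]$. With Wald's identity, it gives $H(x)\le x+\kappa$.

If $H(x)\le v$, then $v\ge1$, and Jensen's inequality gives $g_{1/v}(x)\ge(1-1/v)^{v-1}\ge1/e$. Therefore
\begin{equation}\label{HU}
B\Pr(H(U)\le v)\le ev,\qquad v>0 .
\end{equation}

\begin{lemma}\label{L5}
Let $\kappa\le\hat\kappa$, $\zeta\in(0,1)$, $\ell>1$, and $J=\lceil\ln(2\hat\kappa)/\ln\ell\rceil$. Every rule satisfies
\[
B\Pr(U\le S_\tau)\le\Lambda\,\E[\tau],\qquad \Lambda=\frac{J}{(1-\zeta)^2}+\frac{e\ell}{\zeta^2}+2e .
\]
\end{lemma}
\begin{proof}
Fix $x$ and $\theta$, write $g=g_\theta(x)$, and take $G$ independent of the rule. If $S_G<x$, the walk needs at most $H(x)$ further steps on average to reach $x$. Thus $H(x)\le1/\theta+(1-g)H(x)$, that is, $g\le1/(\theta H(x))$.

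Let $\alpha=\Pr(N_x\le\tau\wedge G)$. The disjoint event $\{\tau<N_x\wedge G\}$ has probability at least
\[
1-\alpha-\Pr(G\le\tau)\ge1-\alpha-\theta\E[\tau].
\]
On that event, $G-\tau$ is again geometric and the increments after $\tau$ are fresh. So $S_G\ge x$ has conditional probability at least $g$. Hence $g\ge\alpha+g(1-\alpha-\theta\E[\tau])$, or
\[
\alpha(1-g)\le\theta g\,\E[\tau].
\]
Since $\Pr(G\ge n)\ge1-\theta n$, we also have $\alpha\ge(1-\zeta)\Pr(N_x\le\tau\le\zeta/\theta)$. If $\theta H(x)\ge1/\zeta$, then $g\le\zeta$, and these estimates give
\begin{equation}\label{scale}
\Pr(S_\tau\ge x)\le\frac{\theta g_\theta(x)\,\E[\tau]}{(1-\zeta)^2}+\Pr(\tau>\zeta/\theta).
\end{equation}

Put $\theta_j=\ell^{-j}$. For every $x>0$,
\[
\Pr(S_\tau\ge x)\le\frac{\E[\tau]}{(1-\zeta)^2}\sum_{j=0}^{J-1}\theta_jg_{\theta_j}(x)
+\Pr\big(H(x)\le\ell\tau/\zeta^2\big)+\Pr\big(H(x)\le2S_\tau\big).
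\]
To see this, consider three cases.
\begin{enumerate}
\item If $\zeta H(x)<1$, the second term equals one.
\item If $\ell^j\le\zeta H(x)<\ell^{j+1}$ with $0\le j<J$, apply \eqref{scale} with $\theta_j$.
\item If $\zeta H(x)\ge\ell^J$, then $H(x)\ge2\kappa$. Lorden's bound gives $H(x)\le2x$, so the third term suffices.
\end{enumerate}
Integrate over the law of $U$, and use the definition of $B$, inequality \eqref{HU}, and $\E[S_\tau]=\E[\tau]$.
\end{proof}

\begin{proposition}\label{P3}
$R(\hat\kappa)\le(1+o(1))\ln\hat\kappa/\ln\ln\hat\kappa$.
\end{proposition}
\begin{proof}
Fix $\zeta\in(0,1)$, and choose $t$ with $\Pr(U<t)\le\zeta\le\Pr(U\le t)$. By \eqref{HU}, $\zeta B\le e(t+\kappa)$. If $t<\kappa/\zeta^2$, this gives $B\le4eL/\zeta^3$.

Otherwise, it gives $B\le2et/\zeta$. For a rule $\tau$, let $\tau'=\tau\wedge N_t$ and $v=\E[S_\tau\wedge t]$. Then $b\ge(1-\zeta)v$. Considering the last step of the walk shows that
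\[
S_{\tau'}\le(1+\zeta)(S_\tau\wedge t)+\sum_{n\le\tau'}X_n\one_{\{X_n>\zeta t\}} .
\]
Since $\E[X;X>\zeta t]\le\kappa/(\zeta t)\le\zeta$, Wald's identity gives $\E[\tau']\le(1+\zeta)v/(1-\zeta)$. Moreover, $p\le\Pr(U\le S_{\tau'})+v/t$. Applying Lemma~\ref{L5} to $\tau'$,
\[
Bp\le\Big(\Lambda\,\frac{1+\zeta}{1-\zeta}+\frac{2e}\zeta\Big)\frac b{1-\zeta}.
\]
Divide by $p$ and take the infimum over rules.

We have $\Df\le\kappa/2+B$ by Lemma~\ref{L4}, and $\Delta^*\ge L$. In both cases, therefore,
\[
\frac{\Df}{\Delta^*}\le\frac{1+\zeta}{(1-\zeta)^4}\,J+O(\ell),
\]
where the implied constant depends only on $\zeta$. Take $\ell=\ln\hat\kappa/(\ln\ln\hat\kappa)^2$, so that $J\sim\ln\hat\kappa/\ln\ln\hat\kappa$ and $\ell=o(J)$. Let $\hat\kappa\to\infty$ and then $\zeta\to0$.
\end{proof}

\subsection{Matching Lower Bounds}
Both lower bounds use service distributions under which most packets take very long to finish.

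\begin{lemma}\label{L6}
Fix the interarrival distribution. Let $w$ be a nonzero finite measure with finite support in $(0,\infty)$. Let $\tau$ be the preemption index of an AoI-blind policy with $\tau\le N_u$ for some $u>0$. Set
\[
\gamma=\sup_{0<\theta\le1}\theta\int g_\theta\,dw,\qquad \gamma'=\frac{1}{\E[\tau]}\int\Pr(S_\tau\ge x)\,w(dx).
\]
Then the supremum of $\Df/\Delta^*$ over service distributions is at least $\gamma'/\gamma$.
\end{lemma}
\begin{proof}
Assume $\gamma'>0$. For small $\epsilon>0$, let the law of $U$ be $\epsilon w$ plus an atom of mass $\epsilon'=1-\epsilon w((0,\infty))$ at a large value $M$. The given policy has $q/c\le u$, $b\le\E[\tau]$, and $p\ge\epsilon\gamma'\E[\tau]$. So for every $M$,
\[
\Delta^*\le\kappa/2+u+1/(\epsilon\gamma').
\]

Let $Y$ have the law of $S_G$ for $\theta=\epsilon\gamma$, so that $\E[Y]=1/(\epsilon\gamma)$. A constant $\theta$ has $\Delta\ge b/p$ by \eqref{mean2}, with $\Delta=\infty$ if $p=0$. If $0\le\theta\le\epsilon\gamma$, then $b/p\ge b\ge\epsilon'\E[Y\wedge M]$. If $\theta>\epsilon\gamma$, then $S_G$ is stochastically smaller than $Y$, so
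\[
\theta b\ge\epsilon'\big(1-\E[(Y-M)^+]\big),\qquad \theta p\le\epsilon\gamma+\Pr(Y\ge M).
\]
These bounds are uniform in $\theta$. Hence $\liminf_{M\to\infty}\Df\ge\epsilon'/(\epsilon\gamma)$. Let $\epsilon\to0$.
\end{proof}

The next construction makes long interarrival times end just before possible completion times. A policy that sees the elapsed time can exploit this on many time scales at once. A fixed probability exploits essentially one scale.

\begin{proposition}\label{P4}
For all integers $k\ge1$ and $r\ge2$,
\[
R\big((kr^2)^k\big)\ge k\,\frac{1-1/r}{1+10/\sqrt r}.
\]
\end{proposition}
\begin{proof}
The conclusion of Lemma~\ref{L6} does not depend on the time unit, so we need not normalize $\E[X]$. Let $\rho=kr^2$ and $Z=2r\rho^k$. Let $X\in\{1,Z,\dots,Z^k\}$ satisfy $\Pr(X\ge Z^j)=\rho^{-j}$ for $0\le j\le k$. Then $\kappa\le Z^k/\E[X]\le\rho^k$. For $1\le j\le k$, let $w$ place mass $\rho^j$ at
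\[
u_j=Z^j+rZ^{j-1}\le2Z^j .
\]

\emph{Bound on $\gamma'$.} Set $\theta(x)=0$ on the intervals $[Z^j,u_j)$ and $\theta(x)=1$ elsewhere. Then $\tau\le N_{u_k}$. If $X_1\ge Z^j$, then $S_\tau\ge u_j$. Therefore $\int\Pr(S_\tau\ge x)\,w(dx)\ge k$.

Before it stops, the walk can enter $[Z^j,u_j)$ only from $0$ or from a lower interval. This requires a step of size at least $Z^j$, so it has probability at most $\rho^{-j}\E[\tau]$. Once inside, the walk leaves after at most $r$ steps of size at least $Z^{j-1}$. This takes at most $r\rho^{j-1}$ steps on average. Hence
\[
\E[\tau]\le1+\frac{kr}{\rho}\E[\tau]=1+\frac{\E[\tau]}r,
\]
and $\gamma'\ge k(1-1/r)$.

\emph{Bound on $\gamma$.} Fix $\theta$ and put $z_j=\theta\rho^j$. We must bound $\sum_jz_j\Pr(S_G\ge u_j)$. Fewer than $Z$ steps of size at most $Z^{i-1}$ sum to less than $Z^i$. Thus $S_G\ge u_j$ implies one of the following events.
\begin{enumerate}
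\item $G\ge Z$. Since $\theta(1-\theta)^{Z-1}\le1/Z$, this contributes at most $\sum_j\rho^j/Z\le1/r$ in total.
\item One of the first $G$ steps is at least $Z^{j+1}$. This has probability at most $\rho^{-j-1}/\theta$, and contributes at most $k/\rho=1/r^2$ in total.
\item One of the first $G$ steps is at least $Z^j$, and the others include either a step of size at least $Z^j$ or $r$ steps of size at least $Z^{j-1}$. Call this event $F_j$.
\end{enumerate}
Counting single steps gives $\Pr(F_j)\le1/z_j$. Counting pairs of steps, with $\E[G(G-1)]\le2/\theta^2$, gives
\[
\Pr(F_j)\le\frac2{\theta^2}\Big(\frac{\rho^{-2j}}2+\frac{\rho^{1-2j}}r\Big)\le\frac{3\rho}{rz_j^2}.
\]
So $z_j\Pr(F_j)\le\min\{z_j,\,1,\,3\rho/(rz_j)\}$.

The $z_j$ form a geometric sequence with ratio $\rho\ge4$. Those below $r^{-1/2}$ contribute at most $2r^{-1/2}$. Those at or above $\rho r^{-1/2}$ contribute at most $6r^{-1/2}$. At most one index remains, and it contributes at most $1$. Altogether $\gamma\le1+10/\sqrt r$, and Lemma~\ref{L6} applies.
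\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
(i) By Lemma~\ref{L4} and Proposition~\ref{P2}, a maximizer of $\theta M_U(-\theta)$ has
\[
\Delta\le B\le1+em\le eL\le e\Delta^*.
\]
For sharpness, apply Lemma~\ref{L6} with $w$ the unit mass at $u$ and $\theta(x)=\one_{\{x\ge u\}}$. Then $\gamma'=1/(1+u)$ and $\gamma=\sup_\theta\theta e^{-\theta u}\le1/(eu)$. The ratio is at least $eu/(1+u)$, which tends to $e$ as $u\to\infty$.

(ii) The upper bound is Proposition~\ref{P3}. For fixed $r$, the largest $k$ with $(kr^2)^k\le\hat\kappa$ satisfies $k\sim\ln\hat\kappa/\ln\ln\hat\kappa$. Apply Proposition~\ref{P4}, and then let $r\to\infty$.
\end{proof}

\section{Numerical Results}\label{num}
We evaluate the formulas exactly in a small example where knowing the AoI helps. Let $X\equiv1$, $\Pr(U=1)=2/3$, and $\Pr(U=2)=1/3$.

For an AoI-blind policy, only $\theta(1)$ matters. With $v=(1-\theta(1))/3$, we have $b=c=1+v$, $q=v$, and $p=2/3+v$. By \eqref{mean2},
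\[
\Delta=2+v\Big(\frac1{1+v}-\frac1{4/3+2v}\Big)\ge2 .
\]
Thus $\Db=2$, attained by always preempting.

Now take $\theta(a,x)=\one_{\{a<3\}}$, which protects a packet when the sink is already stale. The law $\pi$ has masses $2/3$, $1/4$, and $1/12$ at $a=1,2,3$. Also, $d(1,s)=d(2,s)=2e^s/3$, $d(3,s)=(2e^s+e^{2s})/3$, and $\bar C=37/36$. Theorem~\ref{T1} gives
\[
M_\delta(s)=\frac{16e^s(e^s-1)+6e^s(e^{2s}-1)+(2e^s+e^{2s})(e^{3s}-1)}{37\,s}.
\]
The AoI is bounded here, so its average is $M_\delta'(0)=147/74<2$. This policy therefore beats every AoI-blind policy.

\section{Conclusions}
Under the conditions of Theorem~\ref{T1}, the MGF formulas of \cite{src} extend to renewal arrivals and to preemption that depends on both the AoI and the elapsed service time. For interarrival times of finite variance, ignoring the AoI raises the optimal average AoI by a factor of at most $2$, and at most $4/3$ for Poisson arrivals. Ignoring the elapsed service time as well costs a worst-case factor of $e$ for Poisson arrivals, and $(1+o(1))\ln\hat\kappa/\ln\ln\hat\kappa$ over renewal arrivals with $\kappa\le\hat\kappa$. The exact worst-case value of $\Db/\Delta^*$ remains open.

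\end{document}
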